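# Random Forests as Crowds of Posterior Samplers: Trimming with Many Weak Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest's prediction intervals often cover too many realizations, and trimming the trees' forecasts often improves them. We study these effects for Breiman's algorithm, with bootstrap samples, greedy splits, and a fixed node size. The $n$ training rows follow a sub-Gaussian latent factor model with Gaussian predictor noise and a continuous, nonconstant regression function. There are polynomially many predictors, with signal-to-noise ratios up to order $1/\log n$, and each split examines a fractional power of them, such as the square root. In this setting, each tree asymptotically reports one random draw from a calibrated Bayesian forecast. For any bounded response correlated with the factors, every small enough positive trimming level strictly improves a large forest's expected continuous ranked probability score, or its Brier score for an event. With one factor and a monotone regression function, we find the exact limit of the forest. In the normal case, this limit gives the hit rates and the calibrating trimming level in closed form. It also shows that no trimming level calibrates a forest with polynomially large leaves.

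**Keywords:** wisdom of crowds • random forest • trimmed opinion pool • hit rate • calibration • factor model

## 1. Introduction

A random forest (Breiman 2001) can be read as a panel of forecasters. Each tree reports the distribution of the training responses in one leaf, and the user must combine these reports. Meinshausen (2006) averages them. Grushka-Cockayne, Jose, and Lichtendahl (2017), hereafter GJL, use the trimmed opinion pool of Jose et al. (2014) and obtain better scores on six of seven data sets.

GJL explain this success by analogy. They analyze forecasters who overweight private samples and understate variance, and they show by simulation that trees look similar. That trimming improves the forest itself remains a hypothesis in their paper. We take up the two questions this leaves open: what kind of forecaster is a fully grown tree, and does trimming provably improve a crowd of them?

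The literature on pooling does not settle either question. Averages of distinct calibrated forecasts are known to be underconfident (Hora 2004, Ranjan and Gneiting 2010, Gneiting and Ranjan 2013), and extremizing can improve them (Satopää and Ungar 2015). But a fully grown tree is far from calibrated. Its leaf is chosen using the very responses it reports, and all trees share one training set.

Neither does the theory of forests. Consistency results for greedy trees limit tree size or use subsampling with further conditions (Scornet et al. 2015, Chi et al. 2022, Klusowski and Tian 2024). The risk expansions of Mei et al. (2024) use population splits. For the standard algorithm, Chetverikov et al. (2026) prove inconsistency with one predictor. Olson and Wyner (2018) document miscalibrated forest probabilities. Closest in spirit, Nakkiran and Bansal (2020) conjecture that interpolating classifiers, including trees, behave like samplers from a coarsened conditional distribution. They prove a version of this for the nearest-neighbor rule.

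We answer both questions for factor models with many weak predictors, under Assumptions 1 and 2 below.

1. A fully grown tree forms a calibrated forecast from the predictors it reads, and then reports a single draw from that forecast as if it were certain (Theorem 1).
2. GJL's hypothesis holds asymptotically for every bounded response correlated with the factors (Theorem 2). There may be any fixed number of factors, and the regression function may be nonlinear.
3. With one factor and a monotone regression function, the forest converges to an explicit crowd of forecasters with private normal signals (Theorem 3). In the normal case, the calibrating trimming level depends only on the interval's nominal coverage and GJL's wisdom-of-the-crowd measure (Proposition 1).

To our knowledge, Theorem 3 is the first exact limit for the predictive distribution of a fully grown greedy forest in a setting where the forest learns part, but not all, of the signal.

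The main difficulty is the bottom of the tree, where splits chase noise and concentration bounds of the kind in Wager and Walther (2015) give nothing. We show that these splits sort the remaining responses, while the test point follows an almost uniformly chosen training row. Nakayama (2027) shows that noise predictors can perfectly separate a sample of fixed size. Our argument uses this effect in growing nodes whose predictors depend on the responses.

One restriction deserves early mention. Each split must examine a polynomially small share of the $q$ predictors. The common choice `mtry` $=\sqrt q$ is covered. The choice $q/3$, which is the regression default in the software GJL use, is not.

## 2. Theoretical Environment for a Random Forest

Each row of data has an unobserved state $\mu\in\mathbb R^r$ with law $\nu_0$, a response $y$, and predictors

$$x_j=\delta\,a_j\cdot\mu+\xi_j,\qquad j=1,\dots,q. \tag{1}$$

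The $\xi_j$ are independent standard normals, independent of $(\mu,y)$. The loadings $a_j$ are drawn once and shared by all rows. Given the loadings, the $n$ training rows and one test row are independent with a common law $P$. Unsubscripted $(\mu,y,x)$ denotes the test row. The symbols $\Pr$ and $E$ average over all randomness, including the loadings.

**Assumption 1 (Information Structure).** *The law of $(\mu,y)$ is fixed, and $E\exp(c_0(|\mu|^2+y^2))<\infty$ for some $c_0>0$. The function $g(\theta)=E[y\mid\mu=\theta]$ is continuous on $\mathbb R^r$, grows at most polynomially, and is not $\nu_0$-almost surely constant. The loadings are independent draws from a fixed law. Its support $\mathcal A$ satisfies $\max_{a\in\mathcal A}|a|=1$ and does not lie in the zero set of a nonzero homogeneous polynomial.*

The last condition holds if $r=1$ or if $\mathcal A$ has an interior point. An atom at zero supplies pure noise predictors.

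**Assumption 2 (Many Weak Predictors).** *As $n\to\infty$,*

$$\tfrac{2}{\pi}\,\delta^2\log_2 n\to\tau\in(0,\infty).$$

*For some $\zeta>0$, the number $m$ of candidate predictors per split satisfies $n^\zeta\le m\le qn^{-\zeta}$, and $q\le n^{1/\zeta}$.*

A balanced tree reads about $\log_2 n$ predictors of the test row. At this signal strength, it can learn something about the state without learning it exactly.

Trees are grown in the usual way. Each receives a bootstrap sample of size $n$. A node is split if it holds more than $s$ observations (`nodesize`) and at least two distinct rows. At such a node, $m$ predictors are drawn without replacement in random order, and the cut that most reduces the sum of squares is chosen. Thresholds are midpoints between adjacent observations. Ties go to the predictor drawn first, and then to the leftmost cut. Stopping at nodes with identical responses would not change any forecast.

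Tree $t$ reports the empirical cdf $F_t$ of the responses in the test row's leaf. For $0\le\alpha<1/2$, the trimmed pool $\hat F_\alpha(z)$ averages $F_1(z),\dots,F_k(z)$ after dropping the $\lfloor\alpha k\rfloor$ smallest and the $\lfloor\alpha k\rfloor$ largest values. The linear pool is $\hat F_0$. Following GJL, the *wisdom of the crowd* $W$ is one minus the ratio of the forest's mean squared error to a single tree's. All proofs appear in the appendix.

### 2.1. Fully Grown Trees as Posterior Samplers

Let $T=\lceil\exp((\log\log n)^2)\rceil$. This number grows faster than any power of $\log n$ and more slowly than any power of $n$.

**Definition 1 (A Tree's Belief).** Let $R_t$ be the first cell on the test row's path in tree $t$ with $nP(R_t)\le T^4$, or the leaf if there is no such cell. The tree's *belief* is $G_t(z)=P(y\le z\mid x\in R_t)$.

The possible cells $R_t$ form a partition that does not depend on the test row. The belief is therefore calibrated:

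$$\Pr(y\le z\mid G_t)=G_t(z). \tag{2}$$

The first result relates this belief to what the tree actually reports.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $s$ and $k$. On an enlarged probability space, there are variables $y_1',\dots,y_k'$ such that:*

(a) *Given $(\mu,y,G_1,\dots,G_k)$, they are independent with cdfs $G_1,\dots,G_k$.*

(b) *For each $t$, the largest distance between $y_t'$ and a response in the test row's leaf of tree $t$ tends to zero in probability.*

The tree is thus completely overconfident, because its reported variance vanishes. Its overfitting, however, differs from the base-rate neglect that GJL model. The belief gives the prior its correct weight, and overfitting adds sampling noise around that belief.

### 2.2. Trimming the Trees: Bounded Responses and Binary Events

For a response in $[0,1]$, the continuous ranked probability score is

$$\mathrm{CRPS}(F)=\int_0^1\big(F(z)-\mathbf 1\{y\le z\}\big)^2dz .$$

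It equals twice the linear quantile score integrated over all quantile levels. For a binary response, it is the Brier score.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $y\in[0,1]$ and $\mathrm{Cov}(y,\mu)\ne0$. Fix $s$, and let $k\to\infty$ with $n$ at any rate.*

(a) *Beliefs remain diverse: $\Delta=\liminf_n E\int_0^1(G_1-G_2)^2dz>0$.*

(b) *For fixed $0<\alpha<1/2$ and $\rho=2\alpha/(1-2\alpha)$,*

$$\limsup_n\Big(E\,\mathrm{CRPS}(\hat F_\alpha)-E\,\mathrm{CRPS}(\hat F_0)\Big)\le-\rho\Delta+\frac{\rho^2}{4}.$$

*Hence every trimming level with $0<\rho<4\Delta$ strictly improves the forest for all large $n$. The level with $\rho=2\Delta$ gains at least $\Delta^2$ in the limit.*

(c) *The wisdom of the crowd satisfies $\liminf_n W>1/2$.*

GJL suggest that trimming helps with binary events because it removes outlying trees. Theorem 2 gives a mechanism that needs no outliers. When nearly all reports are close to zero or one, trimming stretches their average away from one-half. An average of diverse calibrated beliefs benefits from exactly this adjustment.

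### 2.3. One-Factor Information Structures

With one factor, we can identify the beliefs. Given $(\mu,y)$, let $Z_1,Z_2,\dots$ be independent normals with mean $\mu$ and variance $1/\tau$. Define

$$G(z\mid Z_t)=\Pr(y\le z\mid Z_t),\qquad \bar F_\mu(z)=E[G(z\mid Z_1)\mid\mu].$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $r=1$ and $g$ nondecreasing.*

(a) *Fix $s$ and $k$. Jointly with $(\mu,y)$, the reports $F_1,\dots,F_k$ converge in distribution to point masses at conditionally independent draws from $G(\cdot\mid Z_1),\dots,G(\cdot\mid Z_k)$.*

(b) *Fix $s$ and $0\le\alpha<1/2$, and let $k\to\infty$ with $n$. At every continuity point $z$ of the law of $y$,*

$$\hat F_\alpha(z)-\min\Big\{1,\max\Big\{0,\frac{\bar F_\mu(z)-\alpha}{1-2\alpha}\Big\}\Big\}\to0\quad\text{in probability.} \tag{3}$$

(c) *Fix $k$, and let $s=n^{\beta+o(1)}$ with $0<\beta<1$. Jointly with $(\mu,y)$, the reports converge in distribution to $G(\cdot\mid Z_1),\dots,G(\cdot\mid Z_k)$, with $\tau$ replaced by $(1-\beta)\tau$.*

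Although the trees share their training data, they act as forecasters with private signals. The limit does not depend on the fixed node size or on the share of noise predictors.

### 2.4. The Normal Information Structure

Let $\Phi$ and $\phi$ be the standard normal cdf and density. For $0<u<1/2$, the *hit rate* of the central $1-2u$ interval is $\Pr(u\le\hat F_\alpha(y)\le1-u)$.

**Proposition 1.** *In the setting of Theorem 3, let $\mu$ be standard normal, and let $y$ given $\mu$ be normal with mean $\mu$ and variance $\sigma^2>0$. Let $k\to\infty$ with $n$, and put $w=\tau/(1+\tau)$.*

(a) *For fixed $s$, the limiting linear pool is normal with mean $w\mu$ and variance $1-w^2+\sigma^2$. The hit rate of $\hat F_\alpha$ converges to*

$$H_\alpha(u)=1-2\Phi\big(C_0\,\Phi^{-1}(\alpha+(1-2\alpha)u)\big), \tag{4}$$

*where, with $W$ computed for the limiting crowd,*

$$C_0^2=\frac{1-w^2+\sigma^2}{(1-w)^2+\sigma^2}=\frac{W}{1-W}>1 .$$

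*Thus the linear pool's limiting hit rates are all too high. The unique trimming level with $H_\alpha(u)=1-2u$ is*

$$\alpha^*(u)=\frac{\Phi\big(\Phi^{-1}(u)\sqrt{(1-W)/W}\big)-u}{1-2u}. \tag{5}$$

*This level also minimizes the limiting pool's expected linear quantile scores at $u$ and $1-u$.*

(b) *If $s=n^{\beta+o(1)}$ with $0<\beta<1$, the limiting hit rate exceeds $1-2u$ for every $u$ and every $0\le\alpha<1/2$.*

Overconfidence is therefore useful here. A forest of individually calibrated trees cannot be trimmed to the correct hit rate, while a forest of fully grown trees can. Trimming does not correct location, however. Every limiting pool in part (a) is centered at $w\mu$ instead of $\mu$.

## 3. Empirical Comparison

Equations (4) and (5) need only $W$, which GJL report. The relation $C_0^2=W/(1-W)$ is the zero-variance case of a formula in their Table 1. Theorem 3 shows that fully grown trees fall into this case.

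GJL's data sets have few predictors, and their forests do not satisfy Assumption 2, so the comparison below is only illustrative. It uses the validation results in their Tables 2 and 3, with no further fitting.

**Table 1.** Predicted and Reported Values for the 50% Interval

| Data set | Reported $W$ (%) | Linear pool hit rate from (4) (%) | Reported hit rate (%) | Trimming level from (5) | Level minimizing the reported quantile score |
|---|---|---|---|---|---|
| Friedman #1 | 69.23 | 68.8 | 66.9 | 0.153 | 0.15 |
| Diamonds | 62.94 | 62.1 | 60.9 | 0.105 | 0.10 |
| Boston housing | 64.03 | 63.2 | 57.2 | 0.113 | 0.10 |
| Bike sharing | 62.25 | 61.4 | 59.1 | 0.099 | 0.10 |

Rounded to GJL's grid of 0.05, equation (5) gives the cross-validated level in all four cases. Their binary data are also in line with Theorem 2. Trimming helped on the two data sets with $W$ above one-half (56.6% and 57.6%). It did not help on the bank data, where $W$ was 44.13%.

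The approximation also has clear failures. On the testing sets, (4) is within 2.5 points for three data sets, but it gives 72.9% for Boston housing against a reported 56.7%. It also sends the hit rate to zero as $\alpha\to1/2$, whereas the reported median pools have hit rates of about 17% to 25%. At these sample sizes, leaves have not collapsed to points.

## 4. Conclusion

In factor models with many weak predictors, and with a polynomially small share of them tried at each split, a fully grown tree samples from a calibrated belief. For bounded responses correlated with the factors, this proves asymptotically that some trimming improves the forest. With one factor and a monotone regression function, it also derives a crowd of privately informed forecasters from the algorithm itself.

We have not treated a fixed number of predictors, or splits that examine a constant share of them. In those cases trees may select the same predictors, and a limiting crowd may need both shared and private signals.

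## Appendix

Write $L=\log n$ and $\ell=(\log L)^3$. Then $T^5\le e^\ell=n^{o(1)}$ for large $n$. A quantity is *negligible* if it is $o(L^{-J})$ for every $J$. The letter $C$ denotes constants independent of $n$, and inequalities are asserted for large $n$.

Let $h=\log\Phi$ and $\psi(c)=\phi(c)^2/(\Phi(c)\Phi(-c))$. Let $\mathrm{Ent}$ denote binary entropy. We use

$$0<h'(z)\le1+|z|,\qquad \psi(c)\le C\,\mathrm{Ent}(\Phi(c)),\qquad \psi(c)\le\tfrac2\pi e^{-(1-2/\pi)c^2}. \tag{6}$$

The first two follow from the usual Mills ratio bounds. The third is an equality at $c=0$, and it follows from Pólya's (1949) inequality $\Phi(c)\Phi(-c)\ge\frac14e^{-2c^2/\pi}$.

An *ideal tree* uses the same states, responses, and bootstrap sample as an actual tree. Its candidates at depth $d$, however, form a new block of $m$ predictors generated from (1), with independent loadings and noise. Different ideal trees use different blocks.

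**Lemma 1.** *For fixed $k$, actual and ideal trees can be coupled so that, with probability $1-o(1)$, the test row meets the same predictors and thresholds during its first $T^5$ splits in every tree.*

**Proof.** Condition on all states, responses, and bootstrap samples. A *column* consists of a loading and the predictor's values in all $n+1$ rows. The columns are then independent and identically distributed.

Draw in advance the $kT^5$ candidate lists to be used along the test paths. Call an entry *repeated* if its predictor occurs in another list. Each entry is repeated with probability at most $kT^5m/q$. Replacing every repeated entry by an independent column produces the ideal blocks.

Condition on the lists as unordered sets, and consider one step of an ideal path. The actual columns in the current list appear in no earlier ideal block. They are therefore independent of the current node, and they are presented in uniformly random order. The winner among them is thus uniformly distributed over the entries. The same holds for the ideal list.

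If neither winner is a repeated entry, the two winners coincide. A union bound shows that the paths differ with probability at most $2k^2T^{10}m/q=o(1)$. □

Lemmas 2–5 concern an ideal tree. A *cell of depth $d$* is an intersection of $d$ coordinate half-spaces, one from each of the first $d$ blocks. For a cell $R$ and a cut $\{x_j\le c\}$ in the next block, put

$$p=P(x_j\le c\mid R),\qquad \kappa=\mathrm{Cov}_P(y,\mathbf 1\{x_j\le c\}\mid R),\qquad\gamma=\frac{|\kappa|}{\sqrt{p(1-p)}}.$$

The algorithm maximizes the bootstrap version $\hat\gamma$. If $\nu$ is the law of $\mu$ given $R$, and $a$ is the loading, then

$$p=\int\Phi(c-\delta a\cdot\theta)\,\nu(d\theta),\qquad \kappa=\mathrm{Cov}_\nu\big(g(\mu),\Phi(c-\delta a\cdot\mu)\big). \tag{7}$$

Let $b_i$ be the bootstrap multiplicity of row $i$. Call the row *large* if $\max(|\mu_i|,|y_i|,b_i)>\ell$.

**Lemma 2.** *With probability $1-o(1)$, the training data have the following properties.*

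(a) *All $|y_i|\le L$, at most $ne^{-\ell}$ rows are large, and at least $n/2$ distinct rows are sampled.*

(b) *The loadings in each of the first $T$ blocks form an $o(1)$-net of $\mathcal A$.*

(c) *Consider either the bootstrap sample or its distinct rows. Uniformly over cells $R$ of depth at most $T$ with $nP(R)\ge T^3$, and over cuts in the next block, the following sampling errors are negligible: the relative error in the mass of $R$, the supremum error in the cdf of $y$ given $R$, and the errors in $p$ and $\kappa$.*

**Proof.** A row is large with probability at most $Ce^{-c_0\ell^2}+1/\lceil\ell\rceil!=o(e^{-\ell})$. Markov's inequality bounds the number of large rows, and the rest of (a) is standard.

For (b), cover $\mathcal A$ by finitely many balls of a fixed radius centered in $\mathcal A$. A block misses a given ball with probability exponentially small in $m$. Take a union bound, and let the radius decrease slowly.

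For (c), we use the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1). For a class of sets with growth function $\mathbb S$, they imply that with probability at least $1-1/n$, every set $B$ in the class satisfies

$$|P_n(B)-P(B)|\le C\big(\sqrt{P(B)V/n}+V/n\big),\qquad V=\log\mathbb S(2n)+\log n .$$

Take the cells of depth at most $T+1$ and their intersections with half-lines in $y$. For this class, $V=O(TL)$. Apply the inequality to the training sample, then to the bootstrap sample given the training sample. Apply it also to the distinct sampled rows, which are independent draws from $P$ given their indices.

For $B\subset R$, the error divided by $P(R)$ is $O(\sqrt L/T)$, which is negligible. Integrating over response levels in $[-L,L]$ gives the claim for $\kappa$. The omitted population tail contributes at most $nE[|y|\mathbf 1\{|y|>L\}]$, which is also negligible. □

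In Lemmas 3 and 4, we condition on training data with these properties. All bounds are uniform over such data. For $K\ge\max\{3,\int e^{c_0|\theta|^2}d\nu_0\}$, define

$$\mathcal N_K=\Big\{\nu:\ \mathrm{KL}(\nu_0\|\nu)\le K,\ \int e^{c_0|\theta|^2}d\nu\le K\Big\}.$$

This set is weakly compact, by tightness and lower semicontinuity. Integrals of continuous functions of polynomial growth are continuous on it. Each of its members dominates $\nu_0$.

**Lemma 3.** *Fix $K$. Uniformly over $\nu\in\mathcal N_K$, $|a|\le1$, and $|c|\le\log L$,*

$$p\sim\Phi(c),\qquad 1-p\sim\Phi(-c),\qquad \gamma=\delta\Big(|\mathrm{Cov}_\nu(g,a\cdot\mu)|\sqrt{\psi(c)}+o(1)\Big). \tag{8}$$

*Moreover, there is $J=J(K)$ with the following property. In any cell of depth below $T$ with $nP(R)>T^4$ and $\nu\in\mathcal N_K$, the selected cut has $\min(p,1-p)\ge L^{-J}$ and $|c|\le\log L$. Up to a negligible error, its $\gamma$ is at least that of every candidate cut with $|c|\le1$.*

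**Proof.** Taylor's theorem gives

$$|\Phi(c-v)-\Phi(c)+v\phi(c)|\le v^2(|c|+|v|)\phi(c)e^{|cv|}.$$

Insert this in (7). The first bound in (6), the moment bound defining $\mathcal N_K$, and $\delta\log L\to0$ yield (8).

Next, fix $\nu\in\mathcal N_K$. Suppose that $\mathrm{Cov}_\nu(g,(a\cdot\mu)^j)=0$ for all $j\ge1$ and $a\in\mathcal A$. Each covariance is a homogeneous polynomial in $a$, so it vanishes identically by Assumption 1. Then $g$ is uncorrelated with every monomial. Polynomials are dense in $L^2(\nu)$, because $\nu$ has an exponential moment. So $g$ is constant under $\nu$, and hence under $\nu_0$, which is a contradiction.

By compactness and Lemma 2(b), there are therefore $J_0$ and $c_1>0$ such that, for every $\nu\in\mathcal N_K$, each of the first $T$ blocks contains a loading with

$$\max_{1\le j\le J_0}|\mathrm{Cov}_\nu(g,(a\cdot\mu)^j)|\ge c_1.$$

For this loading,

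$$\kappa=\sum_{j=1}^{J_0}\frac{(-\delta)^j}{j!}\,\Phi^{(j)}(c)\,\mathrm{Cov}_\nu(g,(a\cdot\mu)^j)+O(\delta^{J_0+1}).$$

The functions $\Phi^{(j)}$ are linearly independent on $[-1,1]$. Hence some cut with $|c|\le1$ has $\gamma\ge2c_2\delta^{J_0}$, for a constant $c_2>0$.

By Lemma 2(c), $\hat\gamma-\gamma$ is negligible whenever $\min(p,1-p)$ exceeds a fixed negative power of $L$. The selected cut thus has $\hat\gamma\ge c_2\delta^{J_0}$. Since $\hat\gamma\le2L\sqrt{\hat p(1-\hat p)}$, that cut has $\min(p,1-p)\ge L^{-J}$ with $J=J_0+3$. Its $\hat\gamma-\gamma$ is then negligible too, which proves the comparison. Finally, predictors are uniformly sub-Gaussian over $\mathcal N_K$, so the bound on $p$ forces $|c|\le\log L$. □

Let $\nu_d$ be the law of $\mu$ given the test row's cell at depth $d$. Let $D_K$ be the first depth at which $nP(R)\le T^4$, or $\nu_d\notin\mathcal N_K$, or the path ends.

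**Lemma 4.** *We have $D_K<T$, and the cell at depth $D_K$ has $nP(R)\ge T^3$. There is a constant $C$, independent of $K$, such that for $n\ge n_0(K)$ and every $d$,*

$$E\,\mathrm{KL}(\nu_0\|\nu_{d\wedge D_K})\le C\min\{d/L,1\}\log K,\qquad \Pr(\nu_{D_K}\notin\mathcal N_K)\le\frac{C\log K}{K}. \tag{9}$$

**Proof.** Before depth $D_K$, each split multiplies the cell's probability by a factor in $[L^{-J},1-L^{-J}]$. This gives the first two claims.

Write $\mathrm{kl}$ for binary relative entropy. By Bayes' rule, the conditional expected increment of $\mathrm{KL}(\nu_0\|\nu_d)$ is

$$\int\mathrm{kl}\big(p,\Phi(c-\delta a\cdot\theta)\big)\nu_0(d\theta)\ge0.$$

By convexity and (7), it is at most

$$\iint\mathrm{kl}\big(\Phi(c-\delta a\cdot\theta'),\Phi(c-\delta a\cdot\theta)\big)\,\nu_d(d\theta')\,\nu_0(d\theta).$$

Put $v=\delta(|\theta|+|\theta'|)$. The inequality $\mathrm{kl}(p_1,p_2)\le(p_1-p_2)^2/(p_2(1-p_2))$ and (6) bound the integrand by

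$$\psi(c)\,v^2\exp\{4v(1+|c|+v)\}.$$

The exponent is $o(1)(1+|\theta|^2+|\theta'|^2)$. Jensen's inequality gives $\int|\theta|^2d\nu\le(\log K)/c_0$ on $\mathcal N_K$. For $n\ge n_0(K)$, the expected increment is therefore at most $C\delta^2\psi(c)\log K$. By (6) and (8), it is at most $C\delta^2\mathrm{Ent}(p)\log K$.

The expected sum of $\mathrm{Ent}(p)$ along the stopped path equals the expectation of $\log(1/P(R))$ for the cell reached. It is at most $\min\{d\log2,L\}$. Since $\delta^2=O(1/L)$, the first bound in (9) follows.

The process $\int e^{c_0|\theta|^2}d\nu_d$ is a nonnegative martingale. Applying Markov's inequality to it and to the relative entropy at depth $D_K$ gives the second bound. □

The next lemma handles the rest of the tree. Here a node is a set of distinct rows, and $|A|$ counts them without multiplicity.

**Lemma 5.** *Fix $s$. Condition on all states, responses, and multiplicities. Suppose that $|\mu|\le\ell$ and that the test row has reached a node $A_0$ with $N_0\in[L,e^\ell]$ rows, none of them large. Its remaining path can be coupled with a uniformly chosen row $I\in A_0$ so that, with probability $1-o(1)$, all responses in its leaf lie within $2\ell^{-1/4}$ of $y_I$. The error is uniform over such configurations.*

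**Proof.** Give every node below $A_0$ its own independent block. This does not change the law of the test path. Let $\mathcal T$ record the loadings, the order of the candidates, and the ordering of each node's training rows on each candidate. Then $\mathcal T$ determines how all training rows are partitioned.

*Step 1: The test row follows the row counts.* Put $\varepsilon=\delta\ell$ and $\eta=L^{-1/3}$. Consider a node $A$ with $N$ rows. Given $\mathcal T$, the sorted values of its winning predictor have density proportional to

$$\prod_{i=1}^N\phi(z_i-\lambda_i)\quad\text{on } z_1<\dots<z_N,\qquad\text{where }|\lambda_i|\le\varepsilon.$$

Relative to the order statistics of $N$ independent unit-variance normals with mean $\varepsilon$, this density is proportional to $\exp\sum_i(\lambda_i-\varepsilon)z_i$. That factor is nonincreasing in every coordinate.

Nondecreasing functions of independent variables have nonnegative covariance (Esary et al. 1967), and order statistics are such functions. Thus, whatever ordering was selected, the $i$th sorted value is stochastically at most $\xi_{(i)}+\varepsilon$, where $\xi_{(i)}$ is a standard normal order statistic. In the same way, it is stochastically at least $\xi_{(i)}-\varepsilon$.

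If the left child has $i$ rows, the test row therefore enters it with probability between $E\Phi(\xi_{(i)}-2\varepsilon)$ and $E\Phi(\xi_{(i+1)}+2\varepsilon)$. We have $E\Phi(\xi_{(i)})=i/(N+1)$. By (6), a shift of $2\varepsilon$ changes $\Phi$ on $[-\ell,\ell]$ by a factor $1+O(\delta\ell^2)=1+o(\eta)$. An order statistic leaves that interval with probability at most $2Ne^{-\ell^2/2}=o(\eta/N)$. By reflection, each child $B$ satisfies

$$(1-\eta)\frac{|B|}{N+1}\le\Pr(\text{enter }B\mid\text{reach }A,\mathcal T)\le(1+\eta)\frac{|B|+1}{N+1}. \tag{10}$$

We claim that this probability is at most $((|B|+1)/(N+1))^{1-3\eta}$. If $|B|\le N/2$, the claim follows from $(N+1)/(|B|+1)\ge3/2$ and $1+\eta\le(3/2)^{3\eta}$. Otherwise put $v=(N-|B|)/(|B|+1)\le1$. The lower bound in (10), applied to the sibling, gives the upper bound $(1+\eta v)/(1+v)$. Since $1+\eta v\le(1+v)^{2\eta}$, the claim holds again.

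These bounds telescope along a path. Because $\eta\log N_0\to0$, every node $B$ below $A_0$ satisfies

$$\Pr(\text{reach }B\mid\mathcal T)\le(1+o(1))\frac{|B|+1}{N_0}. \tag{11}$$

*Step 2: Every small subset can be split off.* Let $M=\lfloor\sqrt L\rfloor$. Take a node with $N\ge2$ rows and a nonempty proper subset $B$ with $|B|\le M$. Choose $z_0$ with $\Phi(z_0+\varepsilon)=1/N$. Given a candidate's loading, each row lies below $z_0$ independently, with probability between $1/(2N)$ and $1/N$. Exactly the rows of $B$ do so with probability at least $e^{-1}(2N)^{-M}=n^{-o(1)}$.

There are $m\ge n^\zeta$ candidates, and only $n^{o(1)}$ pairs of a node and a subset. With probability $1-o(1)$, every such subset can therefore be split off at every internal node. Assume this from now on.

*Step 3: Nodes with varied responses have large children.* Call a node *settled* if its bootstrap-weighted response variance is at most $\ell^{-2}$. Let $A$ be an unsettled internal node with weighted mean $\bar y$.

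All $|y_i-\bar y|\le2\ell$. So rows with $|y_i-\bar y|>1/(2\ell)$ carry at least a fraction $3/(16\ell^4)$ of the weight. Since $1\le b_i\le\ell$, at least $|A|/(11\ell^5)$ of these rows lie on one side of $\bar y$. Split them off, or split off $M$ of them if there are more. This reduces the sum of squares by at least $\min(|A|,M)/(44\ell^7)$.

A split whose smaller child has $i$ rows reduces the sum of squares by at most $4\ell^3i$. Hence both children of the selected split have at least

$$\min(|A|,M)/\ell^{11} \tag{12}$$

rows.

*Step 4: Almost all rows reach large settled nodes.* Descend from $A_0$, stopping at the first node that is settled or has at most $\sqrt M$ rows. The stopped nodes partition $A_0$. By (12), each has at least $\sqrt M/\ell^{11}\to\infty$ rows.

Above or at any unsettled stopped node, there is a first node $A'$ with at most $M$ rows. By (12), $|A'|\ge M/\ell^{11}$. From $A'$ onward, every bipartition is available, so each split minimizes the within-child sum of squares over all bipartitions. In such a split, each response is at least as close to its own child's mean as to the other mean. Otherwise moving that row would improve the split. The children are thus separated by response value.

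It follows that the stopped nodes within $A'$ have response ranges with disjoint interiors in $[-\ell,\ell]$. An unsettled node has range greater than $2/\ell$, so at most $\ell^2$ of them are unsettled. These contain at most $\ell^2\sqrt M=o(|A'|)$ rows. Summing over the disjoint nodes $A'$, the unsettled stopped nodes contain $o(N_0)$ rows.

*Step 5: Coupling.* Call a row *stray* if its stopped node is unsettled, or if its response is more than $\ell^{-1/4}$ from that node's weighted mean. By Chebyshev's inequality and $b_i\le\ell$, a settled node $B$ has at most $|B|/\sqrt\ell$ stray rows. So there are $o(N_0)$ stray rows in all.

By (11), the test row reaches each stopped node $B$ with probability at most $(1+o(1))|B|/N_0$. Both these probabilities and the numbers $|B|/N_0$ sum to one. We can therefore couple the test row with $I$ so that they share a stopped node with probability $1-o(1)$.

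A leaf has at most $s$ distinct rows. By (11), each leaf is reached with probability at most $2(s+1)/N_0$. With probability $1-o(1)$, then, the test row's leaf contains no stray row, and $I$ is not stray either. The conclusion follows. □

**Proof of Theorem 1.** Consider ideal trees. On the event of Lemma 2, cells of depth below $T$ with $nP(R)>T^4$ are split, because $s$ is fixed. Lemma 4 holds for arbitrarily large $K$. So with probability $1-o(1)$, the cell $R_t$ has depth below $T$ and satisfies $T^3\le nP(R_t)\le T^4$. It then holds between $T^3/4$ and $2T^4$ distinct rows, and the whole path has fewer than $T^5$ splits.

The possible cells $R_t$ are disjoint. By Lemma 2(a), the test row reaches one containing a large row with probability at most $T^4e^{-\ell}+o(1)=o(1)$. Also, $|\mu|\le\ell$ with probability $1-o(1)$.

Now condition on all states, responses, and multiplicities, and on the blocks used above $R_1,\dots,R_k$. The remaining blocks are independent, so Lemma 5 applies independently to the $k$ trees. Write the selected response in tree $t$ as $\tilde G_t^{-1}(U_t)$. Here $\tilde G_t$ is the empirical cdf of the distinct rows in $R_t$, and the $U_t$ are independent uniforms. Set $y_t'=G_t^{-1}(U_t)$, which gives (a).

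By Lemma 2(c), $\sup_z|\tilde G_t-G_t|\le e_n$ with probability $1-o(1)$, for some $e_n\to0$. When $e_n<U_t<1-e_n$, both quantiles then lie between $G_t^{-1}(U_t-e_n)$ and $G_t^{-1}(U_t+e_n)$. For fixed $0<v<1/2$, the integral of this interval's length over $U_t\in[v,1-v]$ is at most

$$2e_n\big(G_t^{-1}(1-v/2)-G_t^{-1}(v/2)\big).$$

These quantiles are bounded in probability, because $EG_t$ is the fixed cdf of $y$. This proves (b).

Lemma 1 transfers the construction to actual trees outside an event of probability $o(1)$. A conditional maximal coupling removes the resulting $o(1)$ discrepancy in (a). □

**Proof of Theorem 2.** Let $\bar g_t$ be the mean of $G_t$.

(a) We have $(\bar g_1-\bar g_2)^2\le\int_0^1(G_1-G_2)^2dz$. It suffices to prove

$$\liminf_n E(\bar g_1-\bar g_2)^2>0. \tag{13}$$

By Lemma 1, we may use ideal trees. Condition on training data that satisfy Lemma 2 for both trees.

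We first show that each tree learns something. Fix $K$ with $C\log K/K\le1/8$ in (9). By Assumption 1, some $a\in\mathcal A$ has $\mathrm{Cov}_{\nu_0}(g,a\cdot\mu)\neq0$. By Pinsker's inequality and continuity, there is $\varepsilon_1>0$ such that this covariance stays away from zero for all $\nu\in\mathcal N_K$ with $\mathrm{KL}(\nu_0\|\nu)\le\varepsilon_1$. In such cells, Lemmas 2(b) and 3 show that the selected cut has $\gamma\ge c_3\delta$, for a constant $c_3>0$.

Let $d_1=\lfloor\varepsilon_2L\rfloor$, where $0<\varepsilon_2<1$. The relative entropy is a nonnegative submartingale. By (9) and Doob's inequality, it exceeds $\varepsilon_1$ by depth $d_1\wedge D_K$ with probability at most $1/8$ if $\varepsilon_2$ is small. The probability of reaching $nP(R)\le T^4$ by depth $d_1$ is at most $2^{d_1}T^4/n=o(1)$. With probability at least $1/2$, therefore, the first $d_1$ splits all precede $R_t$ and have $\gamma\ge c_3\delta$.

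The population mean of $y$ in the current cell is a martingale whose increments have conditional variance $\gamma^2$. It follows that $\mathrm{Var}(\bar g_t)\ge d_1c_3^2\delta^2/2\ge c_4$, for a constant $c_4>0$.

We next show that two trees do not learn the same thing. Let $Q$ be the joint law of their test paths, and let $Q'$ be the product of its marginals. Under $Q'$, the variable $(\bar g_1-\bar g_2)^2\le1$ has mean at least $c_4$. It is therefore at least $c_4/2$ with probability at least $c_4/2$.

Choose a new $K$ with $2C\log K/K\le c_4/4$. Let $B$ be the event that both paths have $\nu_{D_K}\in\mathcal N_K$ and that $(\bar g_1-\bar g_2)^2\ge c_4/2$. Then $Q'(B)\ge c_4/4$, and $B$ is determined by the paths stopped at $D_K$.

Restrict $Q$ and $Q'$ to these stopped paths. Let $Q_t$ be the law of path $t$, and let $Q_{t,\theta}$ be its law given $\mu=\theta$. The trees use different blocks, so $Q=\int Q_{1,\theta}\otimes Q_{2,\theta}\,\nu_0(d\theta)$. Convexity, Bayes' rule, and (9) give

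$$\mathrm{KL}(Q'\|Q)\le\sum_{t=1}^2\int\mathrm{KL}(Q_t\|Q_{t,\theta})\,\nu_0(d\theta)=\sum_{t=1}^2E_{Q_t}\mathrm{KL}(\nu_0\|\nu_{D_K})\le2C\log K .$$

The data processing inequality now gives $Q'(B)\log(1/Q(B))\le2C\log K+\log2$. So $Q(B)$ is bounded away from zero, which proves (13).

(b) Let $\hat y_t$ be tree $t$'s point forecast. By Theorem 1, $E\int_0^1|F_t(z)-\mathbf 1\{\hat y_t\le z\}|\,dz\to0$. Sorting does not increase the sum of absolute differences between two vectors. We may therefore replace every $F_t$ by this step function, changing the expected score of either pool by $o(1)$.

Fix $z$. Let $f$ be the average of the $k$ step functions at $z$, and let $\chi=\mathbf 1\{y\le z\}$. Their trimmed mean is $f+\rho_k(f-\frac12)$ clipped to $[0,1]$, where $\rho_k=2\lfloor\alpha k\rfloor/(k-2\lfloor\alpha k\rfloor)\to\rho$. Clipping cannot increase the distance to $\chi$. Trimming thus changes the squared error by at most

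$$\rho_k(f-\chi)(2f-1)+\frac{\rho_k^2}{4}=\rho_k\big(|f-\chi|-2f(1-f)\big)+\frac{\rho_k^2}{4}.$$

Integrate over $z$ and take expectations. Since the trees are exchangeable, the bound becomes

$$\rho_k\Big(E|\hat y_1-y|-\big(1-\tfrac1k\big)E|\hat y_1-\hat y_2|\Big)+\frac{\rho_k^2}{4}.$$

By Theorem 1, we may replace $\hat y_1,\hat y_2$ by $y_1',y_2'$ at a cost of $o(1)$. By (2),

$$E|y_1'-y|=2E\int_0^1 G_1(1-G_1)\,dz,\qquad E|y_1'-y_2'|=E\int_0^1(G_1+G_2-2G_1G_2)\,dz.$$

The second quantity exceeds the first by $E\int_0^1(G_1-G_2)^2dz$. This proves (b).

(c) Let $v_n=E(y-\bar g_1)^2$. By Theorem 1 and (2), a tree's mean squared error is $2v_n+o(1)$. The forest's is

$$E[(y-\bar g_1)(y-\bar g_2)]+o(1)=v_n-\tfrac12E(\bar g_1-\bar g_2)^2+o(1).$$

Also, $E(\bar g_1-\bar g_2)^2\le4v_n\le1$, so (13) keeps $v_n$ away from zero. Hence

$$W=\frac12+\frac{E(\bar g_1-\bar g_2)^2}{4v_n}+o(1),$$

and (13) completes the proof. □

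**Proof of Theorem 3.** Use ideal trees, condition on training data satisfying Lemma 2, and fix $K$.

(a) Because $g$ is nondecreasing and nonconstant, $\mathrm{Cov}_\nu(g,\mu)>0$ for each $\nu\in\mathcal N_K$. By compactness, this covariance is bounded away from zero. Lemmas 2(b) and 3 and the last bound in (6) then show that, uniformly before depth $D_K$, selected cuts have

$$|a|=1-o(1),\qquad c=o(1),\qquad p=\tfrac12+o(1).$$

Unless the path leaves $\mathcal N_K$, it reaches $R_t$ at a depth $D=(1+o(1))\log_2n$. If it leaves earlier, continue it with cuts $a=1$, $c=0$ on new predictors until $nP(R)\le T^4$. By (9), this modification has probability at most $C\log K/K$.

Let $e_d=1$ for a right turn at depth $d$, and $e_d=-1$ for a left turn. Write $(a_d,c_d)$ for the cut. As a function of the state $\theta$, the path's likelihood is proportional to

$$\Lambda(\theta)=\prod_{d<D}\frac{\Phi(e_d(\delta a_d\theta-c_d))}{\Phi(-e_dc_d)}.$$

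Put $S=\delta\sum_{d<D}e_da_d\,h'(-e_dc_d)$. We have $h''(0)=-2/\pi$ and $(2/\pi)\delta^2D\to\tau$. So, uniformly for bounded $\theta$,

$$\log\Lambda(\theta)=S\theta-\tau\theta^2/2+o(1).$$

Concavity of $h$ gives $\Lambda(\theta)\le e^{S\theta}$. By dominated convergence, $\nu_D$ is within $o(1)$ in total variation of the law proportional to $e^{S\theta-\tau\theta^2/2}\nu_0(d\theta)$, uniformly for bounded $S$. That law is the posterior after observing $Z_t=S/\tau$.

Now condition also on $(\mu,y)$. The summands of $S$ are $O(\delta)$. Given the earlier turns, each has mean $\delta^2(2\mu/\pi+o(1))$ and variance $\delta^2(2/\pi+o(1))$. A martingale array with uniformly vanishing increments and conditional variances summing to $\tau+o(1)$ is asymptotically normal with variance $\tau$ (Hall and Heyde 1980, Corollary 3.1). Thus $S/\tau$ converges to a normal with mean $\mu$ and variance $1/\tau$.

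The paths in different ideal trees are conditionally independent, so this convergence is joint. Letting $K\to\infty$ removes the modification. Hence $(G_1,\dots,G_k)$ converges, jointly with $(\mu,y)$, to $(G(\cdot\mid Z_1),\dots,G(\cdot\mid Z_k))$. Lemma 1 and Theorem 1 give (a).

(b) Let $f$ be continuous on $[0,1]$, and let $\bar f(\mu)$ be the conditional mean of $f(F_1(z))$ under the limit law. This function is bounded and continuous in $\mu$, because $Z_1$ is a normal shift of $\mu$. By exchangeability,

$$E\Big(\frac1k\sum_tf(F_t(z))-\bar f(\mu)\Big)^2=E\prod_{t=1}^2\big(f(F_t(z))-\bar f(\mu)\big)+O(1/k).$$

The limiting draws have the marginal law of $y$, which has no atom at $z$. So the right side tends to zero by (a) with two trees.

The empirical law of $F_1(z),\dots,F_k(z)$ therefore approaches the Bernoulli law with mean $\bar F_\mu(z)$, in probability. For $\alpha<1/2$, the trimmed mean is continuous under weak convergence on $[0,1]$. The trimmed mean of this Bernoulli law is the expression in (3).

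(c) By Lemma 2(c), the path now ends at depth $(1-\beta+o(1))\log_2n$, in a cell with $nP(R)>T^4$, unless it first leaves $\mathcal N_K$. The report $F_t$ differs negligibly from that cell's population cdf. The argument for (a), stopped at this depth, identifies the limit. □

**Proof of Proposition 1.** The belief $G(\cdot\mid Z)$ is normal with mean $wZ$ and variance $v=1-w+\sigma^2$. Given $\mu$, the variable $wZ$ has mean $w\mu$ and variance $w(1-w)$. So $\bar F_\mu$ is normal with mean $w\mu$ and variance $1-w^2+\sigma^2$. The error $y-w\mu$ is a centered normal with variance $v_0=(1-w)^2+\sigma^2<v$.

(a) The limit in (3) is a continuous cdf, so the convergence is uniform in $z$, in probability. Its $u$-quantile is

$$w\mu+\sqrt{1-w^2+\sigma^2}\;\Phi^{-1}\big(\alpha+(1-2\alpha)u\big).$$

This gives (4). In the limiting crowd, a tree has mean squared error $2v$ and the forest has $v_0$. Since $2v-v_0=1-w^2+\sigma^2$, we obtain $W/(1-W)=C_0^2$.

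The right side of (4) is strictly decreasing in $\alpha$, and setting it equal to $1-2u$ gives (5). At that level, the reported $u$-quantile minus $w\mu$ equals the $u$-quantile of $y-w\mu$. That offset minimizes the expected linear quantile score. By symmetry, the same holds at $1-u$.

(b) Define $w$, $v$, and $v_0$ using $(1-\beta)\tau$ in place of $\tau$. Apply the second-moment argument for Theorem 3(b) to the limit in Theorem 3(c). Because $G(z\mid Z)$ decreases in $Z$, trimming removes the two conditional $\alpha$-tails of $Z$.

The limiting pool is thus the law of $w\mu+V+\sqrt v\,\xi$, where $\xi$ is standard normal and $V$ is an independent, symmetrically truncated normal (untruncated if $\alpha=0$). This is the form in GJL's Proposition 3. Shifting a centered normal cannot increase its mass in a centered interval. The pool's central interval therefore has half-width at least $\sqrt v\,\Phi^{-1}(1-u)$. Since $v>v_0$, its hit rate exceeds $1-2u$. □
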